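# How Far Can Coupling Take Performers? Convex Losses and Lower Tails with at Most $d$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Performers estimate each entry of the unnormalized softmax attention matrix from $m$ random vectors in $\mathbb R^d$. For $m\le d$, orthogonal vectors are known to give a smaller variance than independent ones. We ask how much better any scheme can do in the range $m\le d$. We allow arbitrary dependence and nonnegative random weights, require unbiasedness, and average over the direction of the input.

For the hyperbolic estimator the answer is exact. Making the directions orthogonal never increases the expectation of any convex loss. For the regularized softmax kernel, equally weighted orthogonal features are optimal for all convex losses at once.

For the plain exponential estimator, orthogonality can increase the mean absolute error, and the regular simplex takes its place. For the regularized kernel and weights summing to one, the simplex minimizes every lower-tail probability up to a factor $O(dm^9)$. For both kernels, with fixed input length and $m/d\to\alpha\in(0,1]$, we determine the best possible lower-tail exponent on an explicit interval of thresholds. Simplex features attain it, and orthogonal features fall strictly short.

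## 1 Introduction and related work

The FAVOR+ mechanism of Choromanski et al. (2021) makes attention linear in the sequence length by replacing the softmax kernel with an average of positive random features. Its accuracy depends on how the random vectors behind the features are coupled. FAVOR+ makes them orthogonal, following Yu et al. (2016). Theorems 2, 3, 5 and 6 of the Performer paper show that, for $m\le d$, this lowers the mean squared error (MSE) and the Chernoff bound on the upper tail. In each case the competitor is independent sampling.

Later work took two directions. The first keeps independent sampling as the baseline. Lin et al. (2020) derive concentration for orthogonal samples from negative dependence, and Likhosherstov et al. (2022) obtain tail bounds for reweighted, bounded features. The second looks for optimal couplings under criteria that involve only pairs of samples. The closest result to ours is due to Reid et al. (2023): simplex directions minimize the MSE of positive features when directions are chosen independently of lengths. Reid et al. (2024) couple the lengths by optimal transport, and Jia et al. (2026) optimize pairwise similarity over jointly Gaussian couplings. These criteria are pair energies of the kind studied by Cohn and Kumar (2007).

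Absolute error, expected shortfall and failure probabilities depend on all $m$ samples jointly, so pair energies do not control them. For $m\le d$ we prove lower bounds on such quantities that hold for **all couplings**:

- For hyperbolic features, orthogonal directions are **exactly optimal for every convex loss**, whatever the lengths and weights (Theorems 1 and 2).
- For plain features with equal lengths and weights summing to one, simplex directions minimize **every lower-tail probability** up to a polynomial factor (Theorem 3).
- For $m$ proportional to $d$, fixed input length and thresholds in an explicit interval, we compute the **optimal lower-tail exponent** over all unbiased schemes built from exponential features with nonnegative weights (Theorem 4).

The proofs use convex geometry. Theorem 1 combines two classical tools: the spherical form of the Khatri–Šidák inequality (Fefferman et al., 1972; Das Gupta et al., 1972) and the comparison of sums with given marginals (Tchen, 1980).

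Theorems 3 and 4 concern sets that are not symmetric. For these we use the correlation inequality for centered log-concave functions of Nakamura and Tsuji (2025), and we include a proof of the case we need. The proof by self-convolution is borrowed from that line of work. So is centering by an exponential tilt, which Mulgund (2026) applied to Gaussian maxima and the weak simplex conjecture. Our contribution there is the passage from Gaussian product integrals to tail probabilities of weighted sums on the sphere, with only a polynomial loss.

## 2 Positive rules and their couplings

### 2.1 Preliminaries - positive features for the softmax kernel

Let $x,y\in\mathbb R^d$ be a query and a key. Put $z=x+y$, $v=\|z\|$ and $\Lambda=\exp(-(\|x\|^2+\|y\|^2)/2)$. Consider the kernel
$$\Lambda\int e^{\omega^\top z}\,\Omega(d\omega).$$
For $\Omega=\Omega_{\rm gauss}:=\mathcal N(0,I_d)$ this is the softmax kernel $e^{x^\top y}=\Lambda e^{v^2/2}$. For $\Omega=\Omega_{\rm reg}$, the uniform law on the sphere of radius $\sqrt d$, it is the regularized softmax kernel SMREG. We drop the deterministic factor $\Lambda$. Throughout, $2\le m\le d$ and $v>0$.

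### 2.2 General rules

**Definition 1.** A *rule for $\Omega$* is a random collection $(a_i,\omega_i)_{i\le m}$ with $a_i\ge0$, $\omega_i\in\mathbb R^d$ and $\mathbb E\sum_i a_i\delta_{\omega_i}=\Omega$. Its *plain* and *hyperbolic* estimators are
$$\widehat S(z)=\sum_{i=1}^m a_i e^{\omega_i^\top z},\qquad \widehat H(z)=\sum_{i=1}^m a_i\cosh(\omega_i^\top z).$$

By uniqueness of Laplace transforms, the condition says exactly that $\widehat S(z)$ is unbiased for every $z$. It covers all couplings of $m$ samples from $\Omega$, including those whose directions depend on their lengths. It also covers importance sampling, such as the features of Likhosherstov et al. (2022) with their parameter held fixed.

Three standard rules take $a_i=1/m$ and independent lengths distributed as $\|\omega\|$, $\omega\sim\Omega$. Their directions are independent of the lengths.

- The *iid rule* uses independent uniform directions.
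- The *orthogonal rule* uses a uniformly rotated orthonormal system.
- The *simplex rule* uses a uniform rotation of unit vectors $s_1,\dots,s_m$ with $s_i^\top s_j=-1/(m-1)$ for $i\ne j$.

### 2.3 How to compare two rules

A rule tailored to one $z$ can have zero error there. We therefore take $z=v\zeta$, where $\zeta$ is uniform on the unit sphere and independent of the rule. A lower bound for this average is also a lower bound for the worst direction. For the three standard rules, the direction makes no difference.

For bounded random variables, write $X\le_{\rm cx}Y$ if $\mathbb E\ell(X)\le\mathbb E\ell(Y)$ for every convex $\ell:\mathbb R\to\mathbb R$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Theoretical results

The proofs are in the Appendix. We begin with a geometric inequality.

**Theorem 1 (orthonormal systems are minimal in convex order).** *Let $u_1,\dots,u_m\in\mathbb R^d$ be unit vectors, $m\le d$, and let $f_1,\dots,f_m:\mathbb R\to\mathbb R$ be even and convex. Then*
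$$\sum_{i=1}^m f_i(\zeta_i)\ \le_{\rm cx}\ \sum_{i=1}^m f_i(u_i^\top\zeta).$$

The even part of an entire function with nonnegative Taylor coefficients is convex. So Theorem 1 applies to the symmetrized estimator of every "beautiful function" of Choromanski et al. (2021). For the softmax kernels it gives the following.

**Theorem 2 (orthogonality is optimal for hyperbolic features).** *Let $m\le d$ and let $\ell:\mathbb R\to[0,\infty)$ be convex. Define the risk of a rule as $\mathbb E\,\ell(\widehat H(v\zeta))$.*

*(a) Take any rule for $\Omega_{\rm gauss}$ or $\Omega_{\rm reg}$. Keep its weights and lengths, and replace its directions by an independent, uniformly rotated orthonormal system. The result is a rule for the same $\Omega$, and its risk is no larger.*

*(b) The orthogonal rule has the least risk among all rules for $\Omega_{\rm reg}$. If $\ell$ is strictly convex, every minimizer almost surely has $a_i=1/m$ and pairwise orthogonal $\omega_i$.*

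Thus one rule for SMREG minimizes the $L^p$ error for every $p\ge1$, together with the Chernoff bounds on both tails. For the softmax kernel, part (a) shows that the orthogonal rule is optimal among all equally weighted rules with independent $\chi_d$ lengths.

Evenness cannot be dropped from Theorem 1, as Section 4.1 shows. For increasing functions, a different configuration controls the lower tail.

**Theorem 3 (the simplex nearly minimizes every lower tail).** *Let $u_1,\dots,u_m\in\mathbb R^d$ be unit vectors, $2\le m\le d$, and let $w_i\ge0$ sum to one. For every convex nondecreasing $f:\mathbb R\to\mathbb R$ and every $t\in\mathbb R$,*
$$\mathbb P\Big[\sum_{i=1}^m w_i f(u_i^\top\zeta)\le t\Big]\ \ge\ \frac{c}{d\,m^{9}}\ \mathbb P\Big[\frac1m\sum_{i=1}^m f(s_i^\top\zeta)\le t\Big].$$

Take $f(x)=e^{v\sqrt d\,x}$. Then no rule for $\Omega_{\rm reg}$ with weights summing to one can beat the simplex rule's probability of underestimation by more than a factor $O(dm^9)$. This holds uniformly in the input length and the threshold.

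Next we identify the exponential rate. For $G\sim\mathcal N(0,1)$, $\theta\ge0$, $\kappa>0$ and $\lambda\in\mathbb R$, let
$$\mathcal E(\theta,\kappa,\lambda)=-\theta t-\frac{\kappa-1-\ln\kappa}{2\alpha}-\ln\mathbb E\exp\big(\lambda G-\theta e^{vG/\sqrt\kappa}\big).$$
Define three functions of $(\alpha,t)$:
$$I^{\rm iid}=\sup_{\theta}\mathcal E(\theta,1,0),\qquad I^{\rm ort}=\sup_{\theta,\kappa}\mathcal E(\theta,\kappa,0),\qquad I^{\rm opt}=\sup_{\theta,\kappa,\lambda}\mathcal E(\theta,\kappa,\lambda).$$
The first is Cramér's exponent for independent Gaussian samples. The parameter $\kappa$ accounts for the bound on the sum of squared projections onto an orthonormal system. The parameter $\lambda$ accounts for the identity $\sum_i s_i=0$.

**Theorem 4 (optimal exponent for plain features).** *Fix $v>0$ and $1<t<e^{v^2/2}$. Let $d\to\infty$ with $m\le d$ and $m/d\to\alpha\in(0,1]$. Let $\Omega$ be $\Omega_{\rm gauss}$ or $\Omega_{\rm reg}$, and write $P_d=\mathbb P[\widehat S(v\zeta)\le t]$.*

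*(a) Every sequence of rules for $\Omega$ satisfies $P_d\ge\exp(-mI^{\rm opt}-o(m))$.*

*(b) The simplex rule has $P_d=\exp(-mI^{\rm opt}+o(m))$. The orthogonal rule has $P_d=\exp(-mI^{\rm ort}+o(m))$.*

*(c) We have $0<I^{\rm iid}<I^{\rm ort}<I^{\rm opt}<\infty$. Moreover $I^{\rm ort}\le\ln2$, whereas $I^{\rm opt}\to\infty$ as $t\downarrow1$.*

With $t=(1-\epsilon)e^{v^2/2}$, the event is that the softmax kernel is underestimated by a fraction at least $\epsilon$. So the exponent of FAVOR+ can be improved by an unbounded factor. Once simplex directions are used, no reweighting and no coupling of the lengths improves it further.

The upper tail, which is the subject of Theorem 3 of the Performer paper, behaves differently.

**Proposition 1 (upper tails).** *Consider rules for $\Omega_{\rm reg}$ with $a_i=1/m$ and $m\le d$.*

*(a) For every $\theta>0$, the simplex rule minimizes $\mathbb E\exp(\theta\widehat S(v\zeta))$.*

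*(b) For fixed $v,t>0$ and $m\to\infty$, every such rule satisfies*
$$\mathbb P[\widehat S(v\zeta)>t]\ge\exp\Big(-(1+o(1))\frac{\ln^2m}{2v^2}\Big).$$

In particular, when $m\le d$, no coupling has an upper tail that decays exponentially in $m$ at a rate independent of $d$.

## 4 Examples

We report no experiments. Two calculations mark the limits of Theorem 2.

### 4.1 Orthogonality can increase the absolute error of plain features

Fix $2\le m\le d$, either $\Omega$, and a unit vector $e$. For the iid and orthogonal rules, as $v\to0$,
$$\frac{\widehat S(ve)-\mathbb E\widehat S(ve)}{v}\ \longrightarrow\ \frac1m\sum_i\omega_i^\top e\quad\text{in }L^1 .$$
By rotation invariance, the limit has mean absolute value $m^{-1}\,\mathbb E|\zeta_1|\cdot\mathbb E\|\sum_i\omega_i\|$.

Condition on the lengths. For the orthogonal rule, $\|\sum_i\omega_i\|^2=\sum_i\|\omega_i\|^2$. For the iid rule, this squared norm has the same mean and is not constant. By strict concavity of the square root, the orthogonal rule has a **strictly larger** mean absolute error for all sufficiently small $v$.

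### 4.2 The guarantee does not pass from entries to row sums

Use $\Omega_{\rm reg}$, the query $0$ and the keys $ve_1,\dots,ve_d$. Write $\omega_i=\sqrt d\,u_i$. For fixed $d$ and $v\to0$,
$$\sum_j\widehat H(ve_j)=\text{const}(v)+\frac{v^4d^2}{24m}\sum_i p(u_i)+O(v^6),\qquad p(u)=\sum_j (e_j^\top u)^4-\frac{3\|u\|^4}{d+2}.$$
The polynomial $p$ is harmonic of degree four. By the Funk–Hecke formula, its average over the unit vectors orthogonal to a unit vector $u$ is $3p(u)/(d^2-1)$. Hence the variance of the row sum under the orthogonal rule, divided by its variance under the iid rule, tends to
$$1+\frac{3(m-1)}{d^2-1}>1 .$$

## 5 Conclusion

For a single attention entry and $m\le d$, orthogonal directions cannot be improved for hyperbolic features under any convex loss. For plain features they can be improved, and in the regime of Theorem 4 the simplex achieves the best lower-tail exponent.

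Three questions remain open here. We do not prove exact convex-order optimality of the simplex for plain features. Theorem 2(a) does not identify the best joint law of Gaussian lengths and weights in a finite dimension. Our arguments do not cover $m>d$.

## 6 Broader impact

**Design of efficient attention.** In the regimes above, further search over directions cannot improve these entrywise guarantees beyond the stated factors. Larger gains require something else, such as adapting to the data or using other feature functions.

**Monte Carlo beyond attention.** Theorems 1 and 3 apply to other randomly rotated quadratures of convex functions of one projection.

## References

- K. Choromanski, V. Likhosherstov, D. Dohan, X. Song, A. Gane, T. Sarlos, P. Hawkins, J. Davis, A. Mohiuddin, L. Kaiser, D. Belanger, L. Colwell, A. Weller. Rethinking attention with Performers. ICLR, 2021. arXiv:2009.14794.
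- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 2007.
- S. Das Gupta, M. Eaton, I. Olkin, M. Perlman, L. Savage, M. Sobel. Inequalities on the probability content of convex regions for elliptically contoured distributions. *Sixth Berkeley Symposium*, 1972.
- C. Fefferman, M. Jodeit, M. Perlman. A spherical surface measure inequality for convex sets. *Proc. Amer. Math. Soc.* 33, 1972.
- M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.
- J. Jia, L. Shen, G. Wang. Couple to control: joint initial noise design in diffusion models. arXiv:2605.11311, 2026.
- C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* 38, 1967.
- V. Likhosherstov, K. Choromanski, A. Dubey, F. Liu, T. Sarlos, A. Weller. Chefs' random tables: non-trigonometric random features. arXiv:2205.15317, 2022.
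- H. Lin, H. Chen, T. Zhang, C. Laroche, K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. arXiv:2005.13590, 2020.
- A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. Preprint, 2026.
- S. Nakamura, H. Tsuji. The Gaussian correlation inequality for centered convex sets. Preprint, 2025.
- I. Reid, K. Choromanski, V. Likhosherstov, A. Weller. Simplex random features. ICML, 2023. arXiv:2301.13856.
- I. Reid, S. Markou, K. Choromanski, R. E. Turner, A. Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
- A. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8, 1980.
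- F. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. NeurIPS, 2016.

# APPENDIX

## A Theoretical results

Besides the Brunn–Minkowski inequality and Gaussian concentration, we use four classical facts.

- **Prékopa.** Marginals of log-concave functions are log-concave.
- **Khatri (1967), Šidák (1967).** Every centered Gaussian vector, possibly degenerate, satisfies $\mathbb P[|X_i|\le t_i\text{ for all }i]\ge\prod_i\mathbb P[|X_i|\le t_i]$.
- **Fradelizi (1997).** A log-concave probability density $p$ on $\mathbb R$ with mean zero satisfies $\sup p\le e\,p(0)$.
- **Local central limit theorem.** If iid variables $\xi_j$ have mean zero, finite variance and a bounded density, then the density of $n^{-1/2}\sum_{j\le n}\xi_j$ converges uniformly to the Gaussian density with that variance.

We write $B$ for the Euclidean unit ball of the ambient space. For $K\subset\mathbb R^d$, put $\sigma(K)=\mathbb P[\zeta\in K]$ and $\beta(K)=\mathrm{vol}(K\cap B)/\mathrm{vol}(B)$.

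### A.1 Proof of Theorem 1

The following lemma is due to Fefferman et al. (1972) and Das Gupta et al. (1972). We include a short proof.

**Lemma 1.** *Let $K\subset\mathbb R^{d-1}$ be closed, convex and symmetric, and let $\zeta'=(\zeta_1,\dots,\zeta_{d-1})$. For every unit vector $u$ and every $r\ge0$,*
$$\mathbb P[\zeta'\in K,\ |u^\top\zeta|\le r]\ \ge\ \mathbb P[\zeta'\in K,\ |\zeta_d|\le r].$$

*Proof.* After rotating $\mathbb R^{d-1}$ and possibly changing the sign of $u$, we have $u=e_d\cos\varphi+e_1\sin\varphi$ with $\varphi\in[0,\pi/2]$.

Let $k$ be the convolution of $1_K$ with a centered Gaussian density. It is smooth, even and log-concave. Let $h$ be smooth, even and nonincreasing on $[0,\infty)$. Use the orthonormal coordinates
$$s=x_d\cos\varphi+x_1\sin\varphi,\qquad p=x_1\cos\varphi-x_d\sin\varphi,\qquad y=(x_2,\dots,x_{d-1}).$$
Define $\Phi(\varphi)=\int_{\partial B}k(x_1,y)h(s)\,dS$.

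We have $\partial s/\partial\varphi=p$. On $\partial B$, $p$ is also the component of the outer normal in the $p$-direction. Since $x_1=s\sin\varphi+p\cos\varphi$, the divergence theorem gives
$$\Phi'(\varphi)=\int_{\partial B}k\,h'(s)\,p\,dS=\cos\varphi\int_B h'(s)\,\partial_1k\,dx=\cos\varphi\int_{-1}^1h'(s)\,\psi_s'(s\sin\varphi)\,ds,$$
where
$$\psi_s(a)=\int_{p^2+\|y\|^2\le1-s^2}k(a+p\cos\varphi,\,y)\,dp\,dy .$$

The function $\psi_s$ is even, and it is log-concave by Prékopa's theorem. So $h'(s)$ and $\psi_s'(s\sin\varphi)$ are both nonpositive for $s\ge0$ and both nonnegative for $s\le0$. Hence $\Phi(\varphi)\ge\Phi(0)$.

Now let $k\to1_K$ and $h\to1_{[-r,r]}$ boundedly. The laws of $\zeta'$, $\zeta_d$ and $u^\top\zeta$ are absolutely continuous, so boundaries do not affect the limit. ∎

*Proof of Theorem 1.* Fix $j$. Since $m\le d$, there is a unit vector $e$ orthogonal to all $u_i$ with $i\ne j$. Put
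$$R=\sum_{i\ne j}f_i(u_i^\top\zeta),\qquad Y=f_j(u_j^\top\zeta),\qquad Y'=f_j(e^\top\zeta).$$
The variable $R$ is an even convex function of the projection of $\zeta$ onto $e^\perp$. The sublevel sets of $f_j$ are symmetric intervals. Lemma 1 therefore gives, for all $s,s'$,
$$\mathbb P[R\le s,\ Y\le s']\ge\mathbb P[R\le s,\ Y'\le s'].$$

The identity $(t-a-b)_+=\int1\{a\le s\}1\{b\le t-s\}\,ds$ now yields
$$\mathbb E(t-R-Y)_+\ge\mathbb E(t-R-Y')_+\quad\text{for all }t.$$
The two sums are bounded and have equal means. On a bounded interval, a convex function is an affine function plus a positive mixture of the functions $(t-\cdot)_+$. So $R+Y'\le_{\rm cx}R+Y$.

Replace $u_j$ by $e$, and do this in turn for $j=1,\dots,m$. Each new vector is orthogonal to all the other current vectors, so the final system is orthonormal. Rotation invariance of $\zeta$ finishes the proof. ∎

### A.2 Proof of Theorem 2

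**(a)** The new mean measure is rotation invariant and has the same radial part as $\Omega$, so it equals $\Omega$. Condition on the original rule and apply Theorem 1 with $f_i(x)=a_i\cosh(v\|\omega_i\|x)$.

**(b)** Almost surely $\|\omega_i\|=\sqrt d$ whenever $a_i>0$. Put $f(x)=\cosh(v\sqrt d\,x)$. By (a), the risk is at least $\mathbb E\,\ell(\sum_ia_if(\zeta_i))$, with $(a_i)$ independent of $\zeta$.

The coordinates of $\zeta$ are exchangeable, so we may permute the weights uniformly at random. Each weight then has mean $1/m$. Jensen's inequality, conditionally on $\zeta$, bounds the risk below by $\mathbb E\,\ell(m^{-1}\sum_if(\zeta_i))$. This is the risk of the orthogonal rule.

Suppose equality holds for a strictly convex $\ell$. The two estimators have equal means and are ordered for all nonnegative convex losses. By Strassen (1965) they admit a martingale coupling. Strict Jensen shows that they coincide under this coupling, so their second moments are equal.

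Let $\Psi(s)=\mathbb E\cosh(v\sqrt{ds}\,\zeta_1)$, a power series in $s$ with positive coefficients. For unit vectors with $u^\top u'=\rho$,
$$\gamma(\rho):=\mathbb E f(u^\top\zeta)f(u'^\top\zeta)=\tfrac12\big(\Psi(2+2\rho)+\Psi(2-2\rho)\big).$$
By strict convexity of $\Psi$, $\gamma(\rho)>\gamma(0)$ for $\rho\ne0$. Writing $\omega_i=\sqrt d\,u_i$ and $W=\sum_ia_i$, we get
$$\mathbb E\widehat H^2=\mathbb E\sum_{i,j}a_ia_j\gamma(u_i^\top u_j)\ge\gamma(0)\,\mathbb EW^2+(\gamma(1)-\gamma(0))\,\mathbb E\sum_ia_i^2\ge\gamma(0)+\frac{\gamma(1)-\gamma(0)}m .$$
The right side is the second moment for the orthogonal rule. Since $\mathbb EW=1$, equality in the last step forces $a_i=1/m$. Equality in the step before it then forces orthogonality. ∎

### A.3 Three lemmas for sets without symmetry

The first lemma is the case of the Nakamura–Tsuji inequality that we need.

**Lemma 2 (centered product inequality).** *Let $(X_1,\dots,X_k)$ be a centered Gaussian vector with unit variances, possibly degenerate. Let $h_i:\mathbb R\to[0,\infty)$ be log-concave, with $\mathbb Eh_i(G)>0$ and $\mathbb E[Gh_i(G)]=0$. Then*
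$$\mathbb E\prod_ih_i(X_i)\ge\prod_i\mathbb Eh_i(G).$$

*Proof.* Log-concave functions grow at most exponentially, so all expectations are finite. Normalize so that $\mathbb Eh_i(G)=1$, and call the left side $A$. With $\phi$ the standard Gaussian density, $h_i\phi$ is a bounded probability density with mean zero and finite variance. Define
$$Th(x)=\mathbb E\Big[h\Big(\frac{x+G}{\sqrt2}\Big)\,h\Big(\frac{x-G}{\sqrt2}\Big)\Big].$$
By Prékopa's theorem, $Th$ is log-concave. Also $(Th)\phi$ is the density of $(\xi+\xi')/\sqrt2$, where $\xi,\xi'$ are independent with density $h\phi$. So $T$ preserves the hypotheses and the normalization.

Let $X'$ be an independent copy of $X$. Then $(X\pm X')/\sqrt2$ are independent copies of $X$, so
$$A^2=\mathbb E\prod_ih_i\Big(\frac{X_i+X_i'}{\sqrt2}\Big)h_i\Big(\frac{X_i-X_i'}{\sqrt2}\Big).$$
Given $X$, the $i$th factor is even and log-concave in $X_i'$. It is therefore a positive mixture of indicators of symmetric intervals. The Khatri–Šidák inequality gives $A^2\ge\mathbb E\prod_iTh_i(X_i)$. Iterating,
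$$A^{2^n}\ge\mathbb E\prod_iT^nh_i(X_i).$$
By the local central limit theorem, each $T^nh_i$ converges pointwise to a strictly positive function. By Fatou's lemma, the right side has a positive lower limit. Hence $A\ge1$. ∎

The next lemma says that a two-parameter Chernoff bound on a convex volume loses only a polynomial factor.

**Lemma 3 (reverse Chernoff bound).** *Let $D\subset\mathbb R^N$ be closed and convex, with $0$ in its interior. Let $F:\mathbb R^N\to[0,\infty)$ be convex, with $F(0)=1-\delta<1$. Put $V=\mathrm{vol}\{y\in D\cap B:F(y)\le1\}$. There are $\theta\in[0,N/\delta]$ and $\kappa\in[1,N+1]$ such that*
$$\int_D\exp\Big(\theta(1-F(y))+\frac\kappa2(1-\|y\|^2)\Big)dy\le\frac{CN^{3/2}}{\delta}\,V .$$

*Proof.* Let $V(s,\rho)=\mathrm{vol}\{y\in D:F(y)\le s,\ \|y\|\le\rho\}$. By Brunn–Minkowski, $V(s,\rho)^{1/N}$ is concave on the convex region where this set is nonempty. That region contains $[1-\delta,\infty)\times[0,\infty)$.

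The function is nondecreasing in each variable, and $V(1,1)=V>0$. A supporting plane at $(1,1)$ therefore gives $\theta,\kappa_0\ge0$ with
$$V(s,\rho)\le V\Big(1+\frac{\theta(s-1)+\kappa_0(\rho-1)}N\Big)_+^N\qquad\text{for all }s,\rho\ge0.\tag{1}$$
The plane is nonnegative at $(1-\delta,0)$, so $\theta\delta+\kappa_0\le N$. In particular $q:=\theta+\kappa_0\le N/\delta$.

Let $\xi_1,\xi_2$ be independent standard exponential variables. Then
$$\int_De^{-\theta F-\kappa_0\|y\|}dy=\mathbb E\,\mathrm{vol}\{y\in D:\theta F\le\xi_1,\ \kappa_0\|y\|\le\xi_2\}\le V\int_0^\infty xe^{-x}\Big(1+\frac{x-q}N\Big)_+^Ndx .$$
Here we used (1), letting $s$ or $\rho$ tend to infinity if its coefficient is zero.

Multiply by $e^q$ and substitute $r=N+x-q$. Since $x\le r+q$, the result is at most
$$Ve^NN^{-N}\int_0^\infty(r+q)r^Ne^{-r}dr=Ve^NN^{-N}N!\,(N+1+q)\le CN^{3/2}V/\delta .$$
Finally take $\kappa=\kappa_0+1$ and use $\frac\kappa2(1-\|y\|^2)\le\kappa_0(1-\|y\|)+\frac12$. ∎

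**Lemma 4 (sphere versus ball).** *Let $K\subset\mathbb R^d$ be closed and convex.*

*(i) If $0\in K$, then $\sigma(K)\le\beta(K)$.*

*(ii) If there is a unit vector $e$ with $K+re\subset K$ for all $r\ge0$, then $\sigma(K)\ge\beta(K)/(2d)$.*

*Proof.* In (i), $K$ contains the cone over $K\cap\partial B$ with apex $0$.

In (ii), every point of $K\cap B$ can be moved along $e$ to a point of $K\cap\partial B$. So the two sets have the same projection onto $e^\perp$, and $\mathrm{vol}(K\cap B)\le2\,\mathrm{area}(K\cap\partial B)$. Now use $\mathrm{area}(\partial B)=d\,\mathrm{vol}(B)$. ∎

For any $m$ vectors $u_i$ in a space of dimension at least $m$, there is a unit vector $e$ with $u_i^\top e\le0$ for all $i$. Indeed, take $e$ orthogonal to the first $m-1$ vectors and choose its sign. So (ii) applies to every sublevel set of a sum of convex nondecreasing functions of the $u_i^\top y$.

### A.4 One integral controls all configurations

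**Proposition 2.** *Let $2\le m\le N$ and $0<b\le1$. Let $g:\mathbb R\to[0,\infty)$ be convex, with $g(0)=0$ and $g(\pm b)\le1$. Define*
$$M=\inf_{\theta\ge0,\ \kappa>0,\ \lambda\in\mathbb R}\ \int_{\mathbb R^N}\exp\Big(\theta\Big(1-\frac1m\sum_{i\le m}g(y_i)\Big)+\frac\kappa2(1-\|y\|^2)+\lambda\sum_{i\le m}y_i\Big)dy .$$

*(a) The simplex satisfies*
$$\mathrm{vol}\Big\{y\in B:\frac1m\sum_ig(s_i^\top y)\le1\Big\}\le\frac{2N}bM .$$

*(b) For all unit vectors $u_1,\dots,u_m\in\mathbb R^N$ and all $w_i\ge0$ summing to one,*
$$\mathrm{vol}\Big\{y\in B:\sum_iw_ig(u_i^\top y)\le1,\ \ \sum_iw_iu_i^\top y\le0\Big\}\ge c\,b^2N^{-9/2}M .$$

*Proof of (a).* Let $n=m^{-1/2}\sum_{j\le m}e_j$ and $\tau=\sqrt{m/(m-1)}$. We may take $s_i=\tau(e_i-n/\sqrt m)$. Put
$$L=\Big\{y\in B:\frac1m\sum_{i\le m}g(y_i)\le1\Big\}.$$

Each $s_i$ is orthogonal to $n$. For $y\in n^\perp$ we have $g(s_i^\top y)=g(\tau y_i)\ge g(y_i)$. So the set in (a) projects into $L\cap n^\perp$, and its volume is at most $2\,\mathrm{vol}_{N-1}(L\cap n^\perp)$.

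The convex set $L$ contains $bB$. It therefore contains the two cones with base $L\cap n^\perp$ and apex $\pm bn$. Each has volume $(b/N)\,\mathrm{vol}_{N-1}(L\cap n^\perp)$. For any $(\theta,\kappa,\lambda)$, the integrand defining $M$ is at least $1$ on one of these cones. This proves (a).

*Proof of (b).* Put $F(y)=\sum_iw_ig(u_i^\top y)$, so that $F\le1$ on $bB$.

**Step 1: replace the half-space by a slab.** Choose a unit vector $e$ such that $\sum_iw_iu_i$ is a nonnegative multiple of $e$. Let
$$D=\{y:|e^\top y|\le b/N\},\qquad V=\mathrm{vol}\{y\in D\cap B:F(y)\le1\}.$$
The map $y\mapsto(1-\frac1N)y+\frac1N(-be)$ preserves the convex set $B\cap\{F\le1\}$. It sends $D$ into $\{e^\top y\le0\}$. So the volume in (b) is at least $(1-1/N)^NV\ge V/4$.

By Lemma 3 with $\delta=1$, there are $\theta\in[0,N]$ and $\kappa\in[1,N+1]$ with
$$CN^{3/2}V\ \ge\ e^{\theta+\kappa/2}(2\pi/\kappa)^{N/2}\ \mathbb E\big[1_D(Y)e^{-\theta F(Y)}\big],\qquad Y\sim\mathcal N(0,I_N/\kappa).\tag{2}$$

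**Step 2: center each factor.** For $w\ge0$ define
$$\Gamma(w,\lambda)=\ln\mathbb E\exp\big(\lambda Y_1-\theta wg(Y_1)\big).$$
By Hölder's inequality, $\Gamma$ is jointly convex. For fixed $w$ it tends to infinity as $|\lambda|\to\infty$. Let $\lambda_i$ minimize $\Gamma(w_i,\cdot)$, and put $h_i(x)=\exp(\lambda_ix-\theta w_ig(x))$.

The log-concave density proportional to $h_i(x)e^{-\kappa x^2/2}$ has mean zero. Fradelizi's inequality gives
$$\lambda_ix-\theta w_ig(x)-\kappa x^2/2\le1\quad\text{for all }x.$$
At $x=\pm b/N$, convexity gives $g(x)\le1/N$, and also $\kappa x^2/2\le1$. Hence $|\lambda_i|\le3N/b$.

**Step 3: remove the tilts with a second slab.** The vector $q=\sum_i\lambda_iu_i$ has norm at most $3N^2/b$. On the slab $D'=\{y:|q^\top y|\le1\}$,
$$e^{-\theta F(y)}\ge\exp(-1)\prod_ih_i(u_i^\top y).$$
Since $\kappa\ge1$, we have $\mathbb P[Y\in D]\ge cb/N$ and $\mathbb P[Y\in D']\ge cb/N^2$.

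Apply Lemma 2, after scaling by $\sqrt\kappa$, to the $m$ functions $h_i$ and the two slab indicators. This gives
$$\mathbb E\big[1_D(Y)e^{-\theta F(Y)}\big]\ \ge\ \frac{cb^2}{N^3}\exp\sum_i\Gamma(w_i,\lambda_i)\ \ge\ \frac{cb^2}{N^3}\exp\big(m\Gamma(1/m,\bar\lambda)\big).$$
Here $\bar\lambda=m^{-1}\sum_i\lambda_i$, and the last step is Jensen's inequality.

The quantity $e^{\theta+\kappa/2}(2\pi/\kappa)^{N/2}e^{m\Gamma(1/m,\bar\lambda)}$ is the integral defining $M$ at the point $(\theta,\kappa,\bar\lambda)$. Substituting into (2) proves (b). ∎

### A.5 Proof of Theorem 3

Subtract a constant so that $f(0)=0$. If $t<0$, the right side vanishes, by Jensen's inequality and $\sum_is_i=0$. The case $t=0$ follows from $t>0$ by right-continuity. So we may rescale and assume $t=1$.

Write $f(x)=ax+g(x)$, where $a\ge0$ is a subgradient of $f$ at $0$. Then $g$ is convex and nonnegative, with $g(0)=0$. Rotate each of the two systems into $\mathbb R^m$, with $s_i$, $\tau$ and $n$ as in the proof of Proposition 2(a). Define
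$$K=\Big\{y\in\mathbb R^m:\sum_iw_if(u_i^\top y)\le1\Big\},$$
$$K_*=\Big\{y\in\mathbb R^m:\frac1m\sum_if(s_i^\top y)\le1\Big\}=\Big\{y\in\mathbb R^m:\frac1m\sum_ig(s_i^\top y)\le1\Big\}.$$
We claim that for every $\rho>0$,
$$\mathrm{vol}_m(K\cap\rho B)\ge c\,m^{-9}\,\mathrm{vol}_m(K_*\cap\rho B).\tag{3}$$

We have $K_*=Q+\mathbb Rn$, where $Q$ is a closed convex neighbourhood of $0$ in $n^\perp$. Let $R=\sup_{x\in Q}\|x\|\in(0,\infty]$.

**Case $\rho\le2R$.** Choose $x\in Q$ with $\|x\|=\rho/2$. Its coordinates sum to zero, so
$$\frac1m\sum_i(x_i)_+=\frac{\|x\|_1}{2m}\ge\frac\rho{4m}.$$
Jensen's inequality gives
$$g\Big(\frac{\rho}{4m}\Big)\le\frac1m\sum_ig((x_i)_+)\le\frac1m\sum_ig(\tau x_i)\le1 .$$
In the same way, $g(-\rho/(4m))\le1$.

Apply Proposition 2 to $g(\rho\,\cdot)$ with $N=m$ and $b=1/(4m)$. Since $a\ge0$, the set in part (b), dilated by $\rho$, lies in $K\cap\rho B$. The ratio of the bounds in (b) and (a) is $cb^3m^{-11/2}\ge cm^{-9}$. This gives (3).

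**Case $\rho>\rho':=2R$.** Choose a unit vector $e\in\mathbb R^m$ with $u_i^\top e\le0$ for all $i$. For integers $j\ge0$ with $(2j+1)\rho'\le\rho$, the sets $(K\cap\rho'B)+2j\rho'e$ lie in $K\cap\rho B$ and have disjoint interiors. There are at least $\rho/(3\rho')$ of them. On the other side,
$$\mathrm{vol}_m(K_*\cap\rho B)\le2\rho\,\mathrm{vol}_{m-1}(Q)\le\frac{2\rho}{\rho'}\,\mathrm{vol}_m(K_*\cap\rho'B).$$
So (3) at $\rho'$ implies (3) at $\rho$, with $c$ divided by $6$.

Now extend $K$ and $K_*$ to cylinders in $\mathbb R^d$. Integrating (3) over the other $d-m$ coordinates gives $\beta(K)\ge cm^{-9}\beta(K_*)$. By Lemma 4,
$$\sigma(K)\ge\frac{\beta(K)}{2d}\ge\frac{c}{dm^9}\,\sigma(K_*).\qquad∎$$

### A.6 Proof of Theorem 4

In this section, $O(\cdot)$ and $o(\cdot)$ may depend on $v$, $\alpha$, the threshold and other fixed parameters.

**Finiteness and continuity.** Restrict the expectation in $\mathcal E$ to $|G|\le\sqrt\kappa\,(\ln t)/v$. By symmetry of $G$,
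$$\mathcal E\le-\frac{\kappa-1-\ln\kappa}{2\alpha}-\ln\mathbb P\big[|G|\le\sqrt\kappa\,(\ln t)/v\big].$$
The probability is at least a constant times $\min(1,\sqrt\kappa)$. So for $\alpha\le1$ and $t>1$, the right side is bounded above in $\kappa$.

Thus $I^{\rm ort}$ and $I^{\rm opt}$ are finite suprema of functions affine in $(t,1/\alpha)$. A finite, convex, lower semicontinuous function on an interval is continuous. Both exponents are therefore continuous in each variable separately, for $t>1$ and $\alpha\in(0,1]$.

**Lower bounds for equal lengths.** Apply Proposition 2(b) with $N=d$ and
$$g(x)=\frac{e^{v\sqrt d\,x}-1-v\sqrt d\,x}{t-1},\qquad b=\min\Big(1,\frac{\ln t}{v\sqrt d}\Big).$$
In the integral defining $M$, replace $y$ by $y/\sqrt d$, $\kappa$ by $d\kappa$, and $\theta$ by $m(t-1)\theta$. Absorb the linear part of $g$ into $\lambda$. This gives
$$M=(2\pi e/d)^{d/2}\exp\big(-mI^{\rm opt}(m/d,t)\big).$$
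By Stirling's formula, $\mathrm{vol}(B)=(2\pi e/d)^{d/2}e^{O(\ln d)}$. Hence, uniformly over unit vectors $u_i$ and weights $w_i\ge0$ summing to one,
$$\beta\Big\{y:\sum_iw_ie^{v\sqrt d\,u_i^\top y}\le t\Big\}\ge\exp\big(-mI^{\rm opt}(m/d,t)-O(\ln d)\big).\tag{4}$$

Next apply Lemma 3 with $D=\mathbb R^d$ and $F(y)=(mt)^{-1}\sum_{i\le m}e^{v\sqrt d\,y_i}$. The same computation, without $\lambda$, gives
$$\beta\Big\{y:\frac1m\sum_{i\le m}e^{v\sqrt d\,y_i}\le t\Big\}\ge\exp\big(-mI^{\rm ort}(m/d,t)-O(\ln d)\big).\tag{5}$$

**Proof of (a).** Let $\delta=d^{-1/5}$. Call $\omega$ *regular* if $|\,\|\omega\|/\sqrt d-1|\le\delta$. For either $\Omega$,
$$\Omega(\text{irregular})\le2e^{-cd^{3/5}},\qquad\int e^{2v\|\omega\|}\,d\Omega\le e^{2v\sqrt d+2v^2}.$$
Put
$$W=\sum_ia_i,\qquad Z=\sum_{i:\ \omega_i\text{ irregular}}a_ie^{v\|\omega_i\|}.$$
By Definition 1 and the Cauchy–Schwarz inequality, $\mathbb EW=1$ and $\mathbb EZ\to0$.

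Fix $t'\in(1,t)$ and $\eta>0$ with $(1+\eta)t'+\eta<t$. By Markov's inequality, the event $\{W\le1+\eta,\ Z\le\eta\}$ has probability at least $\eta/(1+\eta)-o(1)$. Condition on a realization of the rule in this event, and let
$$K=\Big\{y:\sum_ia_ie^{v\omega_i^\top y}\le t\Big\}.$$
If $W=0$, then $K=\mathbb R^d$. Otherwise put $w_i=a_i/W$ and write $\omega_i=\|\omega_i\|u_i$ with $u_i$ a unit vector. Let $K'$ be the set in (4) at threshold $t'$.

Take $y\in K'\cap B$ and put $y'=y/(1+\delta)$. For regular $\omega_i$,
$$v\omega_i^\top y'=p_i\,v\sqrt d\,u_i^\top y\quad\text{with }p_i\in[1-2\delta,1].$$
For such $p_i$, convexity gives $e^{p_ix}\le e^x+2\delta$. The irregular terms contribute at most $Z$. So for large $d$,
$$\sum_ia_ie^{v\omega_i^\top y'}\le(1+\eta)(t'+2\delta)+\eta\le t .$$
Thus $\beta(K)\ge(1+\delta)^{-d}\beta(K')$. Lemma 4(ii) and (4) give
$$P_d\ge\exp\big(-mI^{\rm opt}(m/d,t')-o(m)\big).$$
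Letting $d\to\infty$ and then $t'\uparrow t$ proves (a).

For the orthogonal rule, the same argument with (5) gives $P_d\ge\exp(-mI^{\rm ort}-o(m))$.

**Proof of (b).** It remains to prove the upper bounds. Consider the simplex rule, fix $(\theta,\kappa,\lambda)$, and let $k=\lceil\sqrt d\rceil$. The lengths are independent. So the probability of more than $k$ irregular vectors is at most $(2me^{-cd^{3/5}})^k$, which decays faster than every exponential in $d$.

Condition on lengths $r_i$ with at most $k$ irregular vectors, and choose a set $T$ of $m-k$ regular indices. The convex set
$$K=\Big\{y:\frac1m\sum_ie^{vr_is_i^\top y}\le t\Big\}$$
contains $0$. By Lemma 4(i), the conditional probability of $\widehat S\le t$ is at most $\beta(K)$.

Put $f_\delta(x)=e^{vx-\delta v|x|}$. For $y\in K\cap B$, write $x=\sqrt d\,y$. Then
$$\sum_{i\in T}f_\delta(s_i^\top x)\le mt,\qquad\|x\|^2\le d,\qquad\Big|\sum_{i\in T}s_i^\top x\Big|\le\sqrt{kd}=o(m).$$
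The last bound holds because $\sum_{i\in T}s_i=-\sum_{i\notin T}s_i$ has squared norm at most $k$.

Bound the indicator of these three conditions by exponentials with parameters $\theta$, $\kappa/2$ and $\lambda\sqrt\kappa$. Integrating over $x$ gives
$$\beta(K)\le\exp\Big(m\theta t+\frac d2(\kappa-1-\ln\kappa)+o(m)\Big)\ \mathbb E\prod_{i\in T}\exp\big(\lambda X_i-\theta f_\delta(X_i/\sqrt\kappa)\big).$$
Here $(X_i)_{i\in T}$ is a centered Gaussian vector with covariance $(s_i^\top s_j)=\tau^2(I-\mathbf 1\mathbf 1^\top/m)$.

One eigenvalue of this covariance is $\tau^2k/m$, and the others equal $\tau^2$. So the density of $(X_i)$ is at most $\sqrt m$ times that of $\mathcal N(0,\tau^2I)$. The last expectation is therefore at most
$$\sqrt m\,\Big(\mathbb E\exp\big(\lambda\tau G-\theta f_\delta(\tau G/\sqrt\kappa)\big)\Big)^{m-k}.$$
As $d\to\infty$, we have $\tau\to1$ and $\delta\to0$. By dominated convergence,
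$$\limsup\frac1m\ln P_d\le-\mathcal E(\theta,\kappa,\lambda).$$
Taking the supremum over the parameters gives the exponent $I^{\rm opt}$.

For the orthogonal rule, use $e_i$ in place of $s_i$ and take $\lambda=0$. The $X_i$ are then independent, and the same argument gives $I^{\rm ort}$.

**Proof of (c).** Restricting the expectation to $G\le0$ shows that
$$\mathcal E(\theta,\kappa,0)\le\ln2-\theta(t-1)-\frac{\kappa-1-\ln\kappa}{2\alpha}.$$
So $I^{\rm ort}\le\ln2$, and the suprema defining $I^{\rm iid}$ and $I^{\rm ort}$ are attained. Write $\widetilde{\mathbb E}$ for expectation under the law of $G$ reweighted by $\exp(-\theta e^{vG/\sqrt\kappa})$.

1. The right derivative of $\mathcal E(\theta,1,0)$ at $\theta=0$ is $e^{v^2/2}-t>0$. Hence $I^{\rm iid}>0$.

2. At a maximizer for $I^{\rm iid}$, we have $\theta>0$ and $\widetilde{\mathbb E}e^{vG}=t$. Jensen's inequality for $x\ln x$ gives
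$$\partial_\kappa\mathcal E=-\tfrac\theta2\,\widetilde{\mathbb E}[vGe^{vG}]\le-\tfrac\theta2\,t\ln t<0 .$$
Hence $I^{\rm ort}>I^{\rm iid}$.

3. At a maximizer for $I^{\rm ort}$, we have $\theta>0$, because $\mathcal E(0,\kappa,0)\le0$. The reweighting is strictly decreasing in $G$, so $\partial_\lambda\mathcal E=-\widetilde{\mathbb E}G>0$. Hence $I^{\rm opt}>I^{\rm ort}$.

Finally,
$$I^{\rm opt}\ge\mathcal E(\theta,1,\theta v)=-\theta(t-1)-\ln\mathbb E\exp\big(-\theta(e^{vG}-1-vG)\big).$$
Letting $t\downarrow1$ and then $\theta\to\infty$ shows that $I^{\rm opt}\to\infty$. ∎

### A.7 Proof of Proposition 1

**(a)** The argument extends the second-moment comparison of Reid et al. (2023) to all moments. Condition on $\omega_i=\sqrt d\,u_i$. With $\Psi$ as in Section A.2,
$$\mathbb E_\zeta\,\widehat S(v\zeta)^k=m^{-k}\sum_{i_1,\dots,i_k}\Psi\big(\|u_{i_1}+\dots+u_{i_k}\|^2\big).$$
As a function of the Gram matrix, this is convex, invariant under relabelling, and nondecreasing in each entry.

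Averaging the Gram matrix over all relabellings makes its off-diagonal entries equal. Their common value is at least $-1/(m-1)$, because $\|\sum_iu_i\|^2\ge0$. So the simplex minimizes every moment. Summing the exponential series proves (a).

**(b)** The laws of the $\omega_i$ average to $\Omega_{\rm reg}$, and every term of $\widehat S$ is positive. Hence, for each $z$ of norm $v$,
$$\mathbb P[\widehat S(z)>t]\ge\max_i\mathbb P[\omega_i^\top z>\ln(mt)]\ge\mathbb P\big[\sqrt d\,\zeta_1>x_0\big],\qquad x_0=\frac{\ln(mt)}v .$$
The variable $\sqrt d\,\zeta_1$ has density $c_d(1-x^2/d)_+^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. Since $x_0\to\infty$ and $x_0=O(\ln d)$, its integral over $[x_0,x_0+1]$ is $\exp(-(1+o(1))x_0^2/2)$. ∎
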